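\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\CIC}{\operatorname{CIC}}

\title{Minimax Factor Strength and Sampling Rate for Determining the Number of Factors in Generalized Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized latent factor models are often fitted to data with many more individuals, $N$, than manifest variables, $J$, and with only a fraction $p$ of the entries observed. The joint-likelihood information criterion is known to find the number of factors when the factor strength, measured by a squared singular value, is of larger order than $N/p$. We construct a criterion that needs only a constant multiple of $\{(NJ)^{1/2}+Ne^{-cps}\}/p$, where $1/s$ is the largest leverage of the loadings. The number of factors is bounded, and the sampling probabilities are unknown and may vary within a bounded ratio. In the logistic model, $(NJ)^{1/2}/p$ is the minimax strength once $ps$ exceeds a multiple of $\log(N/J)$, whereas no method improves on $N/p$ by a power of $N$ when $ps=o(\log N)$ and $pJ\ge1$. We also prove that strong logistic factors can be counted consistently if and only if $p(NJ)^{1/2}\to\infty$ and $pJ\ge N^{-o(1)}$. This allows the expected number of responses per individual to tend to zero.
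\end{abstract}

\noindent
Keywords: Generalized latent factor model; Incidental parameters; Information criteria; Minimax lower bound; Missing data; Selection consistency

\section{Introduction}

Item response data and rating data usually form a long and incomplete matrix. There are $N$ individuals and $J\le N$ manifest variables, and each entry is seen with a probability of order $p$. A generalized latent factor model assumes that the matrix $M^*$ of natural parameters has low rank, and an exploratory analysis begins by choosing the number of factors $K^*$. The difficulty of this choice depends on the factor strength $\sigma_{K^*+1}^2(M^*)$, the smallest non-zero squared singular value of $M^*$.

\citet{chenli} introduced a joint-likelihood-based information criterion (JIC). For bounded $K^*$ and comparable sampling probabilities, their Theorems 3 and 4 give selection consistency when $\sigma_{K^*+1}^2(M^*)\gg N/p$. The JIC remains in use \citep{chenniu}, and the same scale appears, with logarithmic factors, in the estimation theory of \citet{huanggu} for a known number of factors. It is the squared error of estimating all of $M^*$, and most of it comes from the $N$ vectors of factor scores. Since the strength is at most of order $NJ$, the condition forces $pJ\to\infty$.

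More is known for linear models. \citet{zeng} determine the number of factors from incomplete data when $N$ and $J$ are proportional. For long matrices, modified Gram matrices recover the loading space at strength $(NJ)^{1/2}/p$, up to logarithms \citep{caili,zhangcai}. When low-rank entries are observed directly, the loading space can be learned from two entries per row \citep{cao}, and at sampling rates with $p(NJ)^{1/2}\to\infty$ \citep{stephan}. These methods use the low rank of the mean matrix, which a nonlinear link destroys. Fitting the nonlinear model row by row creates an incidental parameter bias instead. In panel data, \citet{dhaene} remove such bias by iterated correction, and \citet{beyhum} obtain exponentially small bias for average effects. Those papers do not concern the selection of an unknown, high-dimensional loading space.

This paper lowers the required strength from $N/p$ to $\{(NJ)^{1/2}+Ne^{-cps^*}\}/p$. Here $s^*$ measures the number of variables over which the loadings are spread, and it need not be known. The new requirement is never of larger order than the old one. It is smaller by the factor $(N/J)^{1/2}$ when $ps^*$ exceeds a multiple of $\log(N/J)$. For the logistic model, we show that the resulting rate is minimax optimal and that a logarithmic condition on $ps^*$ cannot be avoided. We then identify exactly the sampling rates at which strong factors can be counted. They include rates with $pJ\to0$, but they exclude some rates that suffice for linear models.

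\section{Cross-validation-based Information Criterion}

\subsection{Generalized Latent Factor Models}

The responses $y_{ij}$, $i\le N$, $j\le J$, are independent. With respect to a fixed non-degenerate measure, $y_{ij}$ has density $\exp[\{ym^*_{ij}-b(m^*_{ij})\}/\phi]$, where
\[
m^*_{ij}=d^*_j+(A_j^*)^TF_i^*,\qquad F_i^*,A_j^*\in\mathbb R^{K^*}.
\]
The logistic model has $b(x)=\log(1+e^x)$ and the Poisson model has $b(x)=e^x$. The dispersion $\phi$ is known. Dividing $y_{ij}$ and $b$ by $\phi$, we take $\phi=1$. The entry $y_{ij}$ is observed when $\omega_{ij}=1$, where the $\omega_{ij}$ are independent Bernoulli variables with unknown means $p_{ij}$, independent of the responses. We are given a number $p$ that is within a bounded factor of all the $p_{ij}$, a bound $K_{\max}$ on $K^*$, and a bound $C$ on the parameters; see Section~\ref{sec:theory}. Throughout, $N\ge J$ and $R=K_{\max}+1$.

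For a non-zero subspace $V\subset\mathbb R^J$ with orthogonal projection $\Pi_V$, define its \emph{spread}
\[
s(V)=1/\max_j(\Pi_V)_{jj}\in[1,J].
\]
Let $s^*$ be the spread of the row space of $M^*=(m_{ij}^*)$. Incoherent loadings have $s^*\asymp J$. A factor that loads on only $s$ variables forces $s^*\le s$.

\subsection{Proposed Information Criterion}\label{sec:method}

The construction uses positive constants $\delta$, $D_0$, $c_0$ and $\kappa_0$, which are fixed in this order in Appendix~\ref{app:lemmas}. Assign each observed entry independently and uniformly to one of three folds. Let $H_{ia}$ be the set of variables in fold $a$ of row $i$.

We first fit one fold $H=H_{ia}$ to a subspace $V$ of dimension $r\le R$. Put $D=ps(V)$. Let $X$ be a $J\times r$ matrix with column space $V$ and $X^TX=s(V)I_r$, so that its rows satisfy $\|x_j\|\le1$. Define
\[
\Theta_k=\{\theta\in\mathbb R^r:\|X\theta\|_\infty\le(1+k/8)C^2\}\quad(0\le k\le4),\qquad
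\Psi(\theta)=\sum_{j\in H}b(x_j^T\theta).
\]
Let $\hat\theta_{ia}$ be the maximizer of $\sum_{j\in H}y_{ij}x_j^T\theta-\Psi(\theta)$ over $\Theta_4$ with the smallest norm. For an analytic function $f$, and with $\mathcal Q=[-\delta,\delta]^r$ and $\im=\sqrt{-1}$, set
\begin{equation}\label{eq:A}
\mathcal Af(z)=\frac{\int_{\mathcal Q}f(z+\im u)e^{\varphi_z(u)}du}{\int_{\mathcal Q}e^{\varphi_z(u)}du},\qquad
\varphi_z(u)=\Psi(z+\im u)-\Psi(z)-\im u^T\nabla\Psi(z).
\end{equation}
Call $H$ \emph{regular} if $D\ge D_0$ and the eigenvalues of $\sum_{j\in H}x_jx_j^T$ lie in $[D/6,\rho D]$, where $\rho$ is given in Assumption~\ref{a3}. We estimate $f$ by $\hat f=\mathcal Af(\hat\theta_{ia})$ if $H$ is regular, and by $\hat f=f(\hat\theta_{ia})$ otherwise. Taking $f(\theta)=b'(x_j^T\theta)$ and $f(\theta)=x_j^T\theta$ for all $j$ gives vectors $\hat\mu_{ia}\in\mathbb R^J$ and $\hat m_{ia}\in V$. They are real by conjugate symmetry.

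Next, define $\hat\Sigma_V=\sum_i\hat m_{i1}\hat m_{i2}^T$ and
\begin{equation}\label{eq:cv}
\CV(V)=\sum_{i=1}^N\Big[\sum_{j\in H_{i3}}(y_{ij}-\hat\mu_{i1j})(y_{ij}-\hat\mu_{i2j})
+\kappa_0\big\{I(\hat\theta_{i1}\notin\Theta_2)+e^{-c_0D}\big\}\Big].
\end{equation}
An ordinary squared prediction error contains the variance of the fitted values, which adds up to order $N$. The product of two separately fitted residuals removes this variance, as in the double cross-fitting of \citet{newey}. The correction \eqref{eq:A} makes the remaining bias exponentially small in $D$. It is a truncated saddlepoint form \citep{daniels} of the classical construction of unbiased estimators by Laplace inversion \citep{washio}.

We search over a finite set $\mathcal T_K$ of pairs $(B,S)$, where $B$ represents the intercepts and loadings and $SS^T$ the Gram matrix of the scores. Put
\[
\tau_0=(NJ)^{1/2}+Ne^{-J},\qquad \epsilon=(\tau_0/p)^{1/2},\qquad r=K+1.
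\]
Separation is measured in the Frobenius norm. Let $S$ run over a maximal $\epsilon/(CJ^{1/2})$-separated subset of $\{S\in\mathbb R^{r\times r}:\|S\|_F\le CN^{1/2}\}$. For each such $S$ and each $s\in\{1,\dots,J\}$, consider the $J\times r$ matrices $B$ of rank $r$ whose rows have norm at most $C$ and whose column space $\col B$ has spread at least $s$. Choose a maximal family of them for which the products $BS$ are $\epsilon$-separated. The set $\mathcal T_K$ collects all pairs obtained in this way.

For $J\times J$ matrices, define the pseudometric
\[
\dist(\Sigma,\Sigma')=\max_{\|v\|=1}\big|(v^T\Sigma v)_+^{1/2}-(v^T\Sigma'v)_+^{1/2}\big|.
\]
The cross-validation-based information criterion (CIC) with penalty $v_{N,J}$ is
\begin{gather*}
\CIC(K)=\min_{(B,S)\in\mathcal T_K}Q(B,S)+Kv_{N,J},\\
Q(B,S)=\CV(\col B)+p\,\dist^2(\hat\Sigma_{\col B},BSS^TB^T).
\end{gather*}
Let $\hat K$ minimize it over $1\le K\le K_{\max}$. The second term of $Q$ confines the search to a neighbourhood of the true Gram matrix, which saves a logarithmic factor.

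\section{Theoretical Results}\label{sec:theory}

The first two assumptions are those of \citet{chenli}, with $M^*$ non-degenerate. The third bounds the imbalance of the sampling scheme. All three hold throughout.

\begin{assumption}\label{a1}
The function $b$ is finite on $[-2C^2,2C^2]$.
\end{assumption}
\begin{assumption}\label{a2}
For all $i$ and $j$, $1+\|F_i^*\|^2\le C^2$ and $(d_j^*)^2+\|A_j^*\|^2\le C^2$. Moreover, $1\le K^*\le K_{\max}$ and $M^*$ has rank $K^*+1$.
\end{assumption}
\begin{assumption}\label{a3}
For all $i$ and $j$, $0<p\le p_{ij}\le\rho p$.
\end{assumption}

Unless stated otherwise, constants depend only on $b$, $C$, $\rho$ and $K_{\max}$, which stay fixed as $N\ge J\to\infty$. The generic constants $\kappa$ and $c$ may change between occurrences. Write $\Sigma^*=(M^*)^TM^*$ and
\[
\tau=(NJ)^{1/2}+N\exp(-c_0ps^*).
\]
We begin with an error bound for the singular values.

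\begin{theorem}\label{thm:error}
Let $(\hat B,\hat S)$ minimize $Q$ over $\mathcal T_1\cup\dots\cup\mathcal T_{K_{\max}}$. With probability at least $1-e^{-J}$,
\[
\max_k|\sigma_k(\hat B\hat S)-\sigma_k(M^*)|\le\dist(\hat B\hat S\hat S^T\hat B^T,\Sigma^*)\le\kappa(\tau/p)^{1/2},
\]
where singular values beyond the rank are zero.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:select}
There is a constant $\kappa$ such that, if
\begin{equation}\label{eq:window}
\kappa\tau\le v_{N,J}\le\kappa^{-1}p\,\sigma^2_{K^*+1}(M^*),
\end{equation}
then $\Pr(\hat K=K^*)\ge1-e^{-J}$.
\end{theorem}

\begin{remark}
Under our assumptions, Theorem 4 of \citet{chenli} requires a penalty per factor with $N\ll v_{N,J}\ll p\sigma^2_{K^*+1}(M^*)$, together with a lower bound on the expected number of observations. Since $\tau\le2N$, every such penalty eventually satisfies \eqref{eq:window}. For complete data with incoherent loadings and $N=J^3$, the required strength falls from more than $J^3$ to a multiple of $J^2$. The proofs of our upper bounds use only a factorization of $M^*$ with bounded rows, so they cover $J>N$ after transposing the data.
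\end{remark}

To discuss optimality, suppose that $C>1$ and $K_{\max}\ge2$. For an integer $1\le s\le J/3$, define the minimax risk
\[
\mathcal R(s,\lambda)=\inf_{\bar K}\sup\Pr(\bar K\ne K^*).
\]
The infimum is over all estimators, possibly randomized. The supremum is over all $M^*$ and $(p_{ij})$ that satisfy the assumptions with $s^*\ge s$ and $\sigma^2_{K^*+1}(M^*)\ge\lambda$. Both lower bounds below already hold under uniform sampling.

\begin{proposition}[Lower bound]\label{prop:noise}
There is a constant $c>0$ such that $\liminf\mathcal R(s,\lambda)\ge1/4$ for $\lambda=c\min\{(NJ/p)^{1/2},NJ\}$. In the logistic model, this holds for $\lambda=c\min\{(NJ)^{1/2}/p,NJ\}$.
\end{proposition}

\begin{corollary}\label{cor:minimax}
Suppose that $ps\ge(2c_0)^{-1}\log(N/J)$ and $p(NJ)^{1/2}\ge1$. In the logistic model,
\[
\mathcal R\{s,\kappa(NJ)^{1/2}/p\}\le e^{-J},\qquad\liminf\mathcal R\{s,c(NJ)^{1/2}/p\}\ge1/4.
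\]
The first bound holds in every family and is attained by the CIC with $v_{N,J}$ a large constant multiple of $(NJ)^{1/2}$. The second holds in every family if $p$ is bounded below by a positive constant, on which $c$ may then depend.
\end{corollary}

Indeed, the condition on $ps$ gives $\tau\le2(NJ)^{1/2}$. A logarithmic condition of this kind is necessary.

\begin{proposition}[Lower bound with few responses]\label{prop:few}
Consider the logistic model and fix $\gamma>0$.
\begin{enumerate}
\item[(i)] If $ps=o(\log N)$, then $\liminf\mathcal R\{s,N^{1-\gamma}\min(1/p,J)\}\ge1/2$.
\item[(ii)] If $pJ\le N^{-\gamma}$, then $\liminf\mathcal R(s,c_\gamma NJ)\ge1/2$ for some $c_\gamma>0$ depending on $\gamma$ and $C$.
\end{enumerate}
\end{proposition}

\begin{remark}
Let $pJ\ge1$ and $J\le N^\alpha$ for a fixed $\alpha<1$. The minimax strength in the logistic model is $N^{1-o(1)}/p$ when $ps=o(\log N)$, and of order $(NJ)^{1/2}/p$ when $ps\ge\kappa\log N$. Taking $s=1$ shows that a guarantee which ignores the spread cannot improve on that of \citet{chenli} by a power of $N$.
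\end{remark}

Condition \eqref{eq:window} can hold only if $pJ$ is bounded away from zero. For strong factors, a different estimator works with fewer responses.

\begin{theorem}\label{thm:strong}
In the logistic model, $\mathcal R(1,\lambda_0NJ)\to0$ for every fixed $\lambda_0>0$ if and only if
\begin{equation}\label{eq:strong}
p(NJ)^{1/2}\to\infty\quad\text{and}\quad N(pJ)^k\to\infty\ \text{ for every fixed }k\ge1.
\end{equation}
Condition \eqref{eq:strong} is sufficient in every family.
\end{theorem}

\begin{remark}
The second part of \eqref{eq:strong} is equivalent to $pJ\ge N^{-o(1)}$. It says that, for each $k$, a diverging number of individuals give at least $k$ responses. To summarize the logistic results, let $J\asymp N^\alpha$ with $0<\alpha<1$, $p=N^{-\beta}$ and $s\asymp J$.
\begin{center}
\begin{tabular}{lll}
\hline
Sampling rate & Strength required by Chen and Li & Minimax strength\\
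\hline
$\beta<\alpha$ & $\gg N^{1+\beta}$ & $\asymp N^{(1+\alpha)/2+\beta}$\\
$\beta=\alpha$ & no guarantee & $N^{1+\alpha-o(1)}$\\
$\beta>\alpha$ & no guarantee & $cNJ$ is not enough\\
\hline
\end{tabular}
\end{center}
The exponent jumps by $(1-\alpha)/2$ at $\beta=\alpha$.
\end{remark}

\section{Further Discussion}

The number of factors can be found at strengths well below the squared error of estimating $M^*$, and at sampling rates where the factor scores cannot be estimated consistently.

The results have limitations. They concern new estimators and do not sharpen the analysis of the JIC itself. The CIC searches over exponentially many candidates, its constants have not been calibrated, and we report no numerical experiments. We keep $K_{\max}$ and $\rho$ bounded, whereas Theorem 4 of \citet{chenli} lets them grow. Finally, when $p\to0$, exact optimality is proved only for the logistic model. Other families can reveal a factor through overdispersion of single entries, and our bounds for them differ by a factor $p^{-1/2}$.

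\appendix
\bigskip
\noindent{\Large Appendix}

\section{Proof of Theoretical Results}

Write $M^*=G(B^*)^T$, where $G$ has rows $G_i^T=(1,F_i^{*T})$ and $B^*$ has rows $(d_j^*,A_j^{*T})$. Let $m_i$ be the $i$th row of $M^*$, and let $\mu_i=b'(m_i)$ entrywise. On $[-3C^2/2,3C^2/2]$, the function $b$ is analytic and $c\le b''\le\kappa$. Also, $E|y_{ij}|^n\le n!\kappa^n$ for all $n\ge1$.

\subsection{Proof of Theorems~\ref{thm:error} and \ref{thm:select}}

Both theorems rest on the following lemma, which is proved in Appendix~\ref{app:lemmas}. Put $Z_0=\sum_i\sum_{j\in H_{i3}}(y_{ij}-\mu_{ij})^2$, which does not depend on $V$.

\begin{lemma}\label{lem:fixed}
For each non-zero subspace $V$ of dimension at most $R$, there is a non-random $\mathcal L(V)\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] If $M'$ has rows in $V$ and entries in $[-C^2,C^2]$, then
\[
\mathcal L(V)\le\kappa\{p\|M^*-M'\|_F^2+Ne^{-c_0ps(V)}\}.
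\]
\item[(ii)] For every $x\ge1$, with probability at least $1-\kappa e^{-xJ}$,
\begin{gather}
c\mathcal L(V)-\kappa x(NJ)^{1/2}\le\CV(V)-Z_0\le\kappa\{\mathcal L(V)+x(NJ)^{1/2}\},\label{eq:cvbound}\\
p\,\dist^2(\hat\Sigma_V,\Sigma^*)\le\kappa\{\mathcal L(V)+x(NJ)^{1/2}\}.\label{eq:grambound}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:error} and \ref{thm:select}]
We use a local counting argument in the manner of \citet{birge}. For a candidate $T=(B,S)$, let $t_T=\dist(BSS^TB^T,\Sigma^*)/\epsilon$. We claim that
\begin{equation}\label{eq:count}
\#\{T:t_T\le t\}\le(2+t)^{\kappa J}\qquad(t\ge0).
\end{equation}
Since $(NJ)^{1/2}/\epsilon\le(Je^J)^{1/2}\le e^J$, there are at most $e^{\kappa J}$ choices of $(K,S,s)$. Fix one, and let $\Pi^*$ project onto $\col B^*$. If $t_T\le t$, then $\|S^TB^Tv\|\le t\epsilon$ for every unit $v$ orthogonal to $\col B^*$. Hence $(I-\Pi^*)BS$ lies in a ball of radius $R^{1/2}t\epsilon$ in dimension at most $JR$. The matrix $\Pi^*BS$ lies in a ball of radius $C^2(NJ)^{1/2}$ in dimension at most $R^2$. The products $BS$ are $\epsilon$-separated, so covering both balls at radius $\epsilon/4$ proves \eqref{eq:count}.

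Apply Lemma~\ref{lem:fixed}(ii) to each candidate with $x=x_T=\kappa_1\log(2+t_T)$. For a large constant $\kappa_1$, the failure probabilities sum to at most
\[
\kappa\sum_{n\ge1}(2+n)^{\kappa J}(1+n)^{-\kappa_1J}\le e^{-J}.
\]
We work on the complementary event. With $V=\col B$, the triangle inequality and \eqref{eq:grambound} give
\[
\tau_0t_T^2\le2p\,\dist^2(\hat\Sigma_V,BSS^TB^T)+\kappa\{\mathcal L(V)+x_T\tau_0\}.
\]
By \eqref{eq:cvbound}, it follows that $Q(T)-Z_0\ge c\tau_0t_T^2-\kappa x_T\tau_0$. The logarithm in $x_T$ is absorbed by the quadratic term, so
\begin{equation}\label{eq:Qlower}
Q(T)-Z_0\ge cp\,\dist^2(BSS^TB^T,\Sigma^*)-\kappa\tau_0\quad\text{for all }T.
\end{equation}

We next find a good candidate in $\mathcal T_{K^*}$. Let $S^*=(G^TG)^{1/2}$. Choose a grid point $S$ with $\|S-S^*\|_F\le\epsilon/(CJ^{1/2})$. From the family indexed by $S$ and $s=\lfloor s^*\rfloor$, choose $B$ with $\|(B-B^*)S\|_F\le\epsilon$. Then
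\[
\|BS-B^*S^*\|_F\le2\epsilon,\qquad\|GB^T-M^*\|_F=\|(B-B^*)S^*\|_F\le3\epsilon.
\]
Thus $T^*=(B,S)$ has $t_{T^*}\le2$. We will choose $c_0\le1$, so $\tau_0\le\tau$. Lemma~\ref{lem:fixed}(i) with $M'=GB^T$ gives $\mathcal L(\col B)\le\kappa\tau$. By \eqref{eq:cvbound} and \eqref{eq:grambound},
\begin{equation}\label{eq:Qupper}
Q(T^*)-Z_0\le\kappa\tau.
\end{equation}

The second inequality of Theorem~\ref{thm:error} follows from \eqref{eq:Qlower} and \eqref{eq:Qupper}. The first follows from the Courant--Fischer formula, which applies in the same way to every candidate. In particular, every candidate with $K<K^*$ has $\dist(BSS^TB^T,\Sigma^*)\ge\sigma_{K^*+1}(M^*)$. Therefore
\[
\CIC(K)-\CIC(K^*)\ge
\begin{cases}
v_{N,J}-\kappa\tau,&K>K^*,\\
cp\,\sigma^2_{K^*+1}(M^*)-\kappa\tau-K_{\max}v_{N,J},&K<K^*.
\end{cases}
\]
Both bounds are positive when the constant in \eqref{eq:window} is large enough.
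\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

If $p(NJ)^{1/2}$ is bounded along a subsequence, Proposition~\ref{prop:noise} rules out consistency for some $\lambda_0$. If $N(pJ)^k$ is bounded along a subsequence, then eventually $pJ\le N^{-1/(2k)}$ along it, and Proposition~\ref{prop:few}(ii) applies. This proves necessity.

Assume \eqref{eq:strong} and put $\nu=pJ$. Along indices with $\nu\ge(N/J)^{1/2}$, we have $\nu^2\ge p(NJ)^{1/2}\to\infty$, and Theorem~\ref{thm:select} applies with $v_{N,J}=N\nu^{1/2}$. Along the other indices, $N/J\ge p(NJ)^{1/2}\to\infty$. There we retain each observation with probability $\min(1,1/\nu)$, which preserves \eqref{eq:strong}. We may thus assume that $\nu\le1$ and $N\nu^2/J\to\infty$. It suffices to estimate the singular values of $(NJ)^{-1/2}M^*$ to any fixed accuracy, because we can then count those above $\lambda_0^{1/2}/2$ and subtract one. All limits below are uniform in the parameters.

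Split the rows at random into two halves, with averages $\av_1$ and $\av_2$. The $G_i$ are bounded and have bounded dimension, so
\begin{equation}\label{eq:halves}
\av_aG_iG_i^T-N^{-1}G^TG\to0\quad\text{in probability},\qquad a=1,2.
\end{equation}
Condition on the split. In this subsection, $\langle u,v\rangle=J^{-1}\sum_ju_jv_j$ on $\mathbb R^J$, and $\|\cdot\|$ is the corresponding norm. Let $u_i^0=(p_{ij}/p)_j$ and $u_i^1=u_i^0\circ\mu_i$, where $\circ$ is the entrywise product.

\emph{Step 1: pairs of responses.} Define
\begin{align*}
\Gamma(v)&=\av_1\big(\langle u_i^0,v\rangle^2+\langle u_i^1,v\rangle^2\big),\\
\hat\Gamma(v)&=\nu^{-2}\av_1\sum_{j\ne l}\omega_{ij}\omega_{il}(1+y_{ij}y_{il})v_jv_l.
\end{align*}
On $[-2,2]^J$ we have $E\hat\Gamma=\Gamma+O(1/J)$. The variable $U_i=\sum_{j\ne l}\omega_{ij}\omega_{il}(1+|y_{ij}y_{il}|)$ satisfies $EU_i^2\le\kappa\nu^2$. Deleting the terms with $U_i>t$ therefore changes $\hat\Gamma$ by at most $\kappa/t$ in expected supremum norm. The truncated and centred sum is affine in each $v_j$, so its largest absolute value is attained at one of $2^J$ vertices. By Bernstein's inequality, this value is $O_p[\{J/(N\nu^2)\}^{1/2}+tJ/(N\nu^2)]$. Letting $t$ grow slowly shows that $\sup|\hat\Gamma-\Gamma|\to0$ in probability.

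\emph{Step 2: grouping the variables.} For a partition of $\{1,\dots,J\}$, let $\Pi$ average within its classes. Fix $0<h<1$ and put $\eta=h^{R+1}$. Some partition with at most $\ell=2^{\kappa/\eta^2}$ classes satisfies $\Gamma(v-\Pi v)\le\eta^2$ for all $v\in[-1,1]^J$. This is the weak regularity argument of \citet{frieze}. If the bound fails, then by convexity it fails at a sign vector $v$. Splitting each class by the sign of $v$ gives $\Pi'$ with $\langle u,v-\Pi v\rangle=\langle\Pi'u-\Pi u,v\rangle$. The bounded quantity $\av_1(\|\Pi u_i^0\|^2+\|\Pi u_i^1\|^2)$ then increases by more than $\eta^2$, which can happen at most $\kappa/\eta^2$ times.

Choose a partition with at most $\ell$ classes that minimizes $\max_{v\in[-1,1]^J}\hat\Gamma(v-\Pi v)$. By Step 1, with probability tending to one, it satisfies $\Gamma(v-\Pi v)\le2\eta^2$ for all such $v$. Put $w_i=\mu_i-\Pi\mu_i$. Since $\Pi u_i^0\ge1$ and $\Pi w_i=0$,
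\[
\|w_i\|^2\le\langle\Pi u_i^0,\mu_i\circ w_i\rangle
=\langle\Pi u_i^0-u_i^0,\mu_i\circ w_i\rangle+\langle u_i^1-\Pi u_i^1,w_i\rangle.
\]
In the supremum norm, $\mu_i\circ w_i$ and $w_i$ are bounded Lipschitz functions of $G_i$. In these two vectors, round $G_i$ to an $h$-net with at most $\kappa h^{-R}$ points. Each net point contributes at most $\kappa\eta$ to the average of the right-hand side. Hence $\av_1\|w_i\|^2\le\kappa(h+h^{-R}\eta)\le\kappa h$.

A variance is half the mean squared difference over pairs, and $b'$ is bi-Lipschitz. Thus $\|w_i\|^2\asymp\|m_i-\Pi m_i\|^2$. The latter is a quadratic form in $G_i$ with bounded coefficients. By \eqref{eq:halves}, also $\av_2\|w_i\|^2\le\kappa h$ with probability tending to one.

\emph{Step 3: longer records.} For a class $\mathcal J$ with at least $hJ/\ell$ elements, and for $j\in\mathcal J$, set
\[
\bar m_{ij}=(b')^{-1}\big(\langle u_i^1,1_{\mathcal J}\rangle/\langle u_i^0,1_{\mathcal J}\rangle\big).
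\]
Set $\bar m_{ij}=0$ on the other classes, which contain at most $hJ$ variables. The ratio is a weighted mean of $\mu_{ij}$ over $\mathcal J$ with weights in $[1,\rho]$. It follows that $\av_2\|\bar m_i-m_i\|^2\le\kappa h$. By Weyl's inequality and \eqref{eq:halves}, the square roots of the eigenvalues of $J^{-1}\av_2\bar m_i\bar m_i^T$ are within $\kappa h^{1/2}$ of the desired singular values.

The matrix $\av_2\bar m_i\bar m_i^T$ has at most $\ell^2$ constant blocks. The value on a non-zero block is the average of a fixed continuous function of four quantities $\langle u_i^a,1_{\mathcal J}\rangle$, which range over a compact set independent of $N$ and $J$. By the Weierstrass theorem, it remains to estimate $\av_2\prod_{n=1}^k\langle u_i^{a_n},1_{\mathcal J_n}\rangle$ for fixed $k$ and $a_n\in\{0,1\}$. Use
\[
\nu^{-k}\av_2\sum\prod_{n=1}^k\omega_{ij_n}y_{ij_n}^{a_n},
\]
where the sum is over distinct $j_n\in\mathcal J_n$. The partition depends only on the first half of the rows. Given that half, the bias is $O(1/J)$. The inner sum has second moment $O(\nu^k)$, so the variance is $O\{1/(N\nu^k)\}$. Both tend to zero. Since $h$ was arbitrary, the proof is complete.\qed

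\section{Proof of Supporting Lemmas}\label{app:lemmas}

Fix $V$ and use the notation of Section~\ref{sec:method}. Choose $0<\delta_0\le C^2/8$ so that, on the complex $\delta_0$-neighbourhood of $[-3C^2/2,3C^2/2]$, the function $b$ is holomorphic, $\operatorname{Re}b''\ge c$, and the first three derivatives are bounded. Set $\delta=\delta_0/(4R^{1/2})$. Let $\mathcal U$ be the complex $\delta_0$-neighbourhood of $\Theta_4$. For a regular fold, on $\mathcal U$,
\begin{equation}\label{eq:curv}
\operatorname{Re}\nabla^2\Psi\succeq cDI_r,\qquad\|\nabla^2\Psi\|+\|\nabla^3\Psi\|\le\kappa D.
\end{equation}
Below, $f(\theta)$ is either $b'(x_j^T\theta)/\|x_j\|$ or $x_j^T\theta/\|x_j\|$ for some $x_j\ne0$. Its first two derivatives are bounded by $\kappa$ on $\mathcal U$. Coordinates with $x_j=0$ are constant in $\theta$ and need no attention. We omit the row index where possible.

\begin{lemma}\label{lem:bias}
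Let $D_0\ge1$ be a large enough constant, and fix a regular fold $H$.
\begin{enumerate}
\item[(i)] Within complex distance $\delta_0/2$ of $\Theta_4$, the function $\mathcal Af$ is holomorphic and $|\mathcal Af-f|\le\kappa/D$.
\item[(ii)] If the responses have natural parameters $X\theta$ with $\theta\in\Theta_3$, then $|E\hat f-f(\theta)|\le\kappa e^{-cD}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taylor's formula and \eqref{eq:curv} give $\operatorname{Re}\varphi_z(u)\le-cD\|u\|^2$ on $\mathcal Q$, and
\[
\big|e^{\varphi_z(u)}-e^{-u^T\nabla^2\Psi(z)u/2}\big|\le\kappa D\|u\|^3e^{-cD\|u\|^2}.
\]
The denominator in \eqref{eq:A} therefore has modulus
\[
(2\pi)^{r/2}|\det\nabla^2\Psi(z)|^{-1/2}+O(D^{-(r+1)/2})\ge cD^{-r/2}.
\]
Write $f(z+\im u)-f(z)=\im u^T\nabla f(z)+O(\|u\|^2)$. The linear term integrates to zero against the even Gaussian factor. The integral of this difference against $e^{\varphi_z}$ is thus $O(D^{-r/2-1})$.

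(ii) Since $\mathcal A1=1$, we may subtract a constant and assume $f(\theta)=0$. In this proof, $\approx$ means equality up to $\kappa e^{-cD}$. Put
\[
\psi(\zeta)=\frac{\Psi(\theta+\zeta)-\Psi(\theta)-\zeta^T\nabla\Psi(\theta)}{D},\qquad
Y=\frac1D\Big\{\sum_{j\in H}x_jy_j-\nabla\Psi(\theta)\Big\}.
\]
For $a,u\in\mathcal Q$ we have $Ee^{\im Du^TY}=e^{D\psi(\im u)}$ and, for a constant $\kappa_2\ge1$,
\begin{equation}\label{eq:re}
\operatorname{Re}\psi(a+\im u)\le\kappa_2\|a\|^2-c\|u\|^2.
\end{equation}
By \eqref{eq:curv} and the inverse function theorem, $\nabla\psi$ has a holomorphic inverse $z(t)$ on a polydisc of constant radius $\eta_0\le1$ about zero. It is real for real $t$, and $\|z(t)\|\le\kappa\|t\|\le\delta$ there. By (i), $\Phi(t)=\mathcal Af\{\theta+z(t)\}$ is holomorphic and bounded on this polydisc.

Let $\mathcal W=[-\eta,\eta]^r$ for a small constant $\eta\le\min(\eta_0/4,\delta)$. When $Y\in\mathcal W$, the point $\theta+z(Y)\in\Theta_4$ solves the likelihood equation, so $\hat f=\Phi(Y)$. Strong concavity and (i) give $|\hat f|\le\kappa(1+\|Y\|)$ in all cases. Bernstein's inequality gives $\Pr(Y\notin\mathcal W)\approx0$. Hence
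\begin{equation}\label{eq:local}
E\hat f\approx E\{\Phi(Y);Y\in\mathcal W\}.
\end{equation}
Define $h_0(\zeta)=e^{D\psi(\zeta)}$, $h_1(\zeta)=f(\theta+\zeta)h_0(\zeta)$ and
\[
q_n(t)=(D/2\pi)^r\int_{\mathcal Q}h_n(\im u)e^{-\im Du^Tt}du,\qquad n=0,1.
\]
We establish three facts.

First,
\begin{equation}\label{eq:f1}
q_1(t)\approx\Phi(t)q_0(t)\qquad(t\in\mathcal W).
\end{equation}
To see this, move the contour from $\im\mathcal Q$ to $z(t)+\im\mathcal Q$, one coordinate at a time. On the new contour, the ratio of the two integrals is exactly $\Phi(t)$. On each connecting piece, one imaginary coordinate equals $\pm\delta$. By \eqref{eq:re}, the integrand there is at most $\kappa\exp\{D(\kappa\eta^2-c\delta^2)\}$ in modulus. We fix $\eta$ so small that this is exponentially small.

Second, for real $v$ with $\|v\|_\infty\le\delta/2$,
\begin{equation}\label{eq:f2}
\int_{\mathcal W}e^{\im Dv^Tt}q_n(t)dt
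=\int_{\mathcal Q}h_n(\im u)\prod_{k=1}^r\frac{\sin\{D\eta(u_k-v_k)\}}{\pi(u_k-v_k)}du\approx h_n(\im v).
\end{equation}
In one coordinate, with $w=\zeta-\im v_k$, the kernel is $(e^{D\eta w}-e^{-D\eta w})d\zeta/(2\pi\im w)$ on the segment $[-\im\delta,\im\delta]$. Consider the rectangle $|\operatorname{Re}\zeta|\le\eta/(2\kappa_2)$, $|\operatorname{Im}\zeta|\le\delta$. Move the segment to the right half of its boundary. Then move the term containing $e^{D\eta w}$ to the left half, picking up the residue at $\im v_k$. The one-dimensional integral becomes evaluation at $\im v_k$, plus a boundary integral whose kernel is bounded by $\kappa e^{-D\eta|\operatorname{Re}\zeta|}$. At a boundary point $a+\im u$,
\[
\kappa_2a^2-cu^2-\eta|a|\le-\eta|a|/2-cu^2,
\]
which is at most a negative constant. Do this in all $r$ coordinates. The exponential bound from \eqref{eq:re} factorizes over the coordinates, and an evaluated coordinate contributes a factor at most one. Every term containing a boundary integral is therefore exponentially small. This proves \eqref{eq:f2}.

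Third, $\Phi$ is a bounded holomorphic function of the variables $e^{\im t_k}-1$ on the polydisc of radius $\eta_0/2$. Truncate its power series at degree $n$ in each of these variables. By Cauchy's estimates, this gives
\[
\Phi_n(t)=\sum_{l\in\{0,\dots,n\}^r}\beta_le^{\im l^Tt},\qquad
\sup_{\mathcal W}|\Phi-\Phi_n|\le\kappa2^{-n},\qquad\sum_l|\beta_l|\le\kappa^{n+1}.
\]
Take $n=\lfloor\gamma D\rfloor$ for a constant $0<\gamma\le\delta/2$. Choose $\gamma$ so small that $\Pr(Y\notin\mathcal W)$ and the error in \eqref{eq:f2} remain exponentially small after multiplication by $\kappa^{n+1}$. Using \eqref{eq:local}--\eqref{eq:f2} and $|q_0|\le\kappa D^r$, we obtain
\[
E\hat f\approx E\Phi_n(Y)=\sum_l\beta_lh_0(\im l/D)\approx\int_{\mathcal W}\Phi_nq_0\approx\int_{\mathcal W}\Phi q_0\approx\int_{\mathcal W}q_1\approx h_1(0)=0.\qedhere
\]
\end{proof}

We now allow $V$ to be misspecified. Let $\tilde\theta$ maximize $\sum_jp_{ij}\{\mu_jx_j^T\theta-b(x_j^T\theta)\}$ over $\Theta_4$. Put
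\[
\tilde m=X\tilde\theta,\qquad\tilde\mu=b'(\tilde m),\qquad g=\mu-\tilde\mu,\qquad w_a=\hat\mu_a-\tilde\mu,\qquad \varepsilon_a=\hat m_a-\tilde m.
\]
The vector $\tilde m$ minimizes a weighted Kullback--Leibler divergence, which is comparable to a squared distance. Hence
\begin{equation}\label{eq:proj}
\|g\|\asymp\|m-\tilde m\|\le\kappa\|m-X\theta\|\qquad(\theta\in\Theta_4).
\end{equation}
Write $\langle\cdot,\cdot\rangle_H$ and $\|\cdot\|_H$ for the Euclidean inner product and norm restricted to $H$. Let $\xi_a=\sum_{j\in H_a}x_j(y_j-\tilde\mu_j)$.

Say that a random variable $Z$ has \emph{scale} $\alpha\ge0$ if $\Pr\{|Z|>\kappa(\alpha t^{1/2}+t)\}\le\kappa e^{-t}$ for all $t\ge1$. Bernstein's inequality states that a centred sum of independent variables has scale $\alpha$ if their $n$th absolute moments sum to at most $n!\kappa^n\alpha^2$ for every $n\ge2$. In particular, a fold is irregular with probability at most $\kappa e^{-cD}$. Truncation at $\alpha^2$ splits a variable of scale $\alpha$ into a sub-Gaussian part of norm at most $\kappa\alpha$ and a sub-exponential part of norm at most $\kappa$. So, for independent $Z_1,\dots,Z_N$ of scales $\alpha_1,\dots,\alpha_N$,
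\begin{equation}\label{eq:sum}
\sum_i(Z_i-EZ_i)\ \text{ has scale }\ \Big(N+\sum_i\alpha_i^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:tail}
For $a=1,2$, the variables $D\|\hat\theta_a-\tilde\theta\|^2$, $p\|\varepsilon_a\|^2$, $p\|w_a\|^2$ and $\|w_a\|^2_{H_3}$ have scale $0$. Moreover, $\|w_a\|_\infty\le\kappa$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $\mathcal K=\{v:D\|v\|^2\le t,\ \|Xv\|_\infty\le3C^2\}$. Choose $v_1,\dots,v_r\in\mathcal K$ with the largest absolute determinant. By Cramer's rule, every $v\in\mathcal K$ is a combination of them with coefficients in $[-1,1]$. After centring, $v_k^T\xi_a$ and $\langle Xv_k,Xv_l\rangle_{H_a}$ have scale $t^{1/2}$. Fix a small constant $c_1$. Outside an event of probability $\kappa e^{-ct}$, for all $v\in\mathcal K$ and $a\le3$,
\[
|v^T(\xi_a-E\xi_a)|\le c_1t,\qquad\big|\|Xv\|_{H_a}^2-E\|Xv\|_{H_a}^2\big|\le c_1t.
\]
Suppose that $D\|\hat\theta_a-\tilde\theta\|^2>t$. By concavity, some point $\tilde\theta+v\in\Theta_4$ with $D\|v\|^2=t$ has likelihood at least that of $\tilde\theta$. Then $v\in\mathcal K$, and $v^TE\xi_a\le0$ by the optimality of $\tilde\theta$. Thus
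\[
c(t/3-c_1t)\le c\|Xv\|^2_{H_a}\le v^T\xi_a\le c_1t,
\]
where this $c$ depends only on the lower bound for $b''$. For small $c_1$ this is impossible. So $\hat\theta_a-\tilde\theta\in\mathcal K$, and $\|X(\hat\theta_a-\tilde\theta)\|^2_{H_3}\le\kappa t$.

This proves the claims for the uncorrected fitted values. The correction is made only if $D\ge1$, and it changes coordinate $j$ by at most $\kappa\|x_j\|/D$. Finally, $pD^{-2}\sum_j\|x_j\|^2=r/D$, and $D^{-2}\sum_{j\in H_3}\|x_j\|^2$ has scale $0$ when $D\ge1$.
\end{proof}

\begin{lemma}\label{lem:mis}
Let $\bar w_a=E(w_a\mid H_a)$ and $\bar\varepsilon_a=E(\varepsilon_a\mid H_a)$. If $\tilde\theta\in\Theta_3$ and $D\ge D_0$, then
\[
pE\big(\|\bar w_a\|^2+\|\bar\varepsilon_a\|^2\big)\le\kappa\big(D^{-1}p\|g\|^2+e^{-cD}\big).
\]
\end{lemma}

\begin{proof}
Drop the index $a$, and put $\bar\xi=E(\xi\mid H)=\sum_{j\in H}x_jg_j$. Since $\tilde\theta$ is interior to $\Theta_4$, we have $E\bar\xi=0$. The summands of $\bar\xi$ are independent and bounded, with total variance at most $\kappa\min(D,p\|g\|^2)$. Conditioning on $j\in H$ alters one bounded summand. Hence
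\begin{equation}\label{eq:xibar}
E\|\bar\xi\|^2\le\kappa p\|g\|^2,\qquad E(\|\bar\xi\|^4\mid j\in H)\le\kappa D^2.
\end{equation}

Condition on a regular $H$, and define
\[
U=\hat f-f(\tilde\theta)-\nabla f(\tilde\theta)^T\{\nabla^2\Psi(\tilde\theta)\}^{-1}\xi.
\]
Strong concavity gives $\|\hat\theta-\tilde\theta\|\le\kappa\|\xi\|/D$. We claim that $|U|\le\kappa(\|\xi\|^2/D^2+1/D)$. If $\|\xi\|\le cD$, then $\hat\theta$ is interior, and the claim follows from Lemma~\ref{lem:bias}(i) by expanding the likelihood equation. Otherwise it follows from $|U|\le\kappa(\|\xi\|+1)/D$.

Let $P$ and $\tilde P$ be the laws of the responses in $H$ under $m$ and $\tilde m$. Under each law, the fourth central moment of $\xi$ is at most $\kappa D^2$. Therefore
\[
E_PU^2+E_{\tilde P}U^2\le\kappa(\|\bar\xi\|^4/D^4+D^{-2}).
\]
The squared Hellinger distance between $P$ and $\tilde P$ is at most their Kullback--Leibler divergence, which is at most $\kappa\|g\|_H^2$. By the Cauchy--Schwarz inequality,
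\[
|E_PU-E_{\tilde P}U|^2\le\kappa\|g\|_H^2(\|\bar\xi\|^4/D^4+D^{-2}).
\]
By \eqref{eq:xibar}, the right-hand side has mean at most $\kappa D^{-2}p\|g\|^2$. The same bound holds for the mean square of the conditional expectation of the linear term in $U$. Also, $|E_{\tilde P}U|\le\kappa e^{-cD}$ by Lemma~\ref{lem:bias}(ii). Irregular folds contribute at most $\kappa e^{-cD}$, by Lemma~\ref{lem:tail} and the Cauchy--Schwarz inequality. We conclude that
\[
E\{E(\hat f\mid H)-f(\tilde\theta)\}^2\le\kappa(D^{-2}p\|g\|^2+e^{-cD}).
\]
Multiply by $p\|x_j\|^2$ and sum over $j$, using $p\sum_j\|x_j\|^2=rD$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:escape}
\Pr(\|\hat\theta_1-\tilde\theta\|>C^2/8)\le\kappa e^{-cD}.
\end{equation}
Fix $c_0\le1$ smaller than the exponent constants in \eqref{eq:escape} and Lemma~\ref{lem:mis}. Define
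\[
\pi_i=\Pr(\hat\theta_{i1}\notin\Theta_2)+e^{-c_0D},\qquad\Delta_i^2=p\|g_i\|^2+\pi_i,\qquad\mathcal L(V)=\sum_i\Delta_i^2.
\]

For (i), write row $i$ of $M'$ as $X\theta$ with $\theta\in\Theta_0$. By \eqref{eq:proj}, both $p\|g\|^2$ and $D\|\tilde\theta-\theta\|^2$ are at most $\kappa p\|m-X\theta\|^2$. If $\tilde\theta\in\Theta_1$ or $D\le1$, then $\pi_i\le\kappa e^{-c_0D}$. Otherwise $D\|\tilde\theta-\theta\|^2\ge c$, so $\pi_i\le2\le\kappa p\|m-X\theta\|^2$. Summing over the rows proves (i).

For (ii), note that $\pi_i$ is bounded away from zero if $D$ is bounded. By \eqref{eq:escape}, the same is true if $\tilde\theta\notin\Theta_3$. Use Lemma~\ref{lem:tail} in these cases and Lemma~\ref{lem:mis} in the remaining one. For any prescribed constant $c_2>0$, we obtain
\begin{equation}\label{eq:small}
pE\big(\|\bar w_a\|^2+\|\bar\varepsilon_a\|^2\big)\le c_2p\|g\|^2+\kappa\pi_i.
\end{equation}
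Apart from the terms multiplied by $\kappa_0$, row $i$ contributes to $\CV(V)-Z_0$ the amount
\[
W=\langle y-\mu,2g-w_1-w_2\rangle_{H_3}+\langle g-w_1,g-w_2\rangle_{H_3}.
\]
Given the folds, their responses are independent. Hence $EW=E\langle g-\bar w_1,g-\bar w_2\rangle_{H_3}$, and
\[
\big|EW-E\|g\|_{H_3}^2\big|\le\tfrac12E\|g\|^2_{H_3}+2\sum_{a=1}^2E\|\bar w_a\|_{H_3}^2.
\]
Here $E\|g\|^2_{H_3}\asymp p\|g\|^2$. Since $\Pr(j\in H_3\mid H_a)\le\rho p$, we also have $E\|\bar w_a\|^2_{H_3}\le\rho pE\|\bar w_a\|^2$. Taking $c_2$ small in \eqref{eq:small} gives $cp\|g\|^2-\kappa\pi_i\le EW\le\kappa\Delta_i^2$. We now fix $\kappa_0$ so large that $EW+\kappa_0\pi_i\asymp\Delta_i^2$. Then $E\{\CV(V)-Z_0\}\asymp\mathcal L(V)$.

The variable $W-E\|g\|^2_{H_3}$ has scale $\Delta_i$, as we check term by term. For $\|g\|_{H_3}^2-E\|g\|_{H_3}^2$ and $\langle y-\mu,g\rangle_{H_3}$, use Bernstein's inequality. For $\langle g,w_a\rangle_{H_3}$ and $\langle w_1,w_2\rangle_{H_3}$, combine this with Lemma~\ref{lem:tail} and the Cauchy--Schwarz inequality. For $\langle y-\mu,w_a\rangle_{H_3}$, apply Bernstein's inequality given the folds and the responses in $H_a$, and then Lemma~\ref{lem:tail}. The indicator in \eqref{eq:cv} is bounded. By \eqref{eq:sum}, outside an event of probability $\kappa e^{-xJ}$, the variable $\CV(V)-Z_0$ is within
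\[
\kappa\big[xJ\{N+\mathcal L(V)\}\big]^{1/2}+\kappa xJ
\]
of its mean. Since $J\le N$, the arithmetic--geometric mean inequality gives \eqref{eq:cvbound}.

To prove \eqref{eq:grambound}, let $\tilde M$ and $\mathcal E_a$ have rows $\tilde m_i$ and $\varepsilon_{ia}$, all of which lie in $V$. Then $\hat\Sigma_V=(\tilde M+\mathcal E_1)^T(\tilde M+\mathcal E_2)$. Take unit vectors $v,v'\in V$ and a unit vector $u$ in the column space of the non-random matrix $\tilde M$. Each summand of $pv^T\mathcal E_1^T\mathcal E_2v'$ has scale $0$. By conditional independence and \eqref{eq:small}, its mean is at most $\kappa\Delta_i^2$ in modulus. The variable $p^{1/2}u^T\mathcal E_av$ has mean at most $\kappa\mathcal L(V)^{1/2}$ in modulus. After centring, it is sub-Gaussian with constant norm, by Lemma~\ref{lem:tail}.

Apply these bounds to orthonormal bases of the two spaces, each of dimension at most $R$. Put $\beta^2=\kappa\{\mathcal L(V)+x(NJ)^{1/2}\}/p$. With probability at least $1-\kappa e^{-xJ}$, every unit $v\in\mathbb R^J$ satisfies
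\[
\big|v^T\hat\Sigma_Vv-\|\tilde Mv\|^2\big|\le2\beta\|\tilde Mv\|+\beta^2.
\]
This implies $\dist(\hat\Sigma_V,\tilde M^T\tilde M)\le3\beta$. Finally, $\dist(\tilde M^T\tilde M,\Sigma^*)\le\|\tilde M-M^*\|_F\le\kappa\{\mathcal L(V)/p\}^{1/2}$.
\end{proof}

\section{Proof of Propositions~\ref{prop:noise} and \ref{prop:few}}

Take $p_{ij}=p$ and $a=\min[1/2,\{(C^2-1)/2\}^{1/2}]$. Each proof constructs a prior on one-factor models and a prior on two-factor models. Both priors lie in the parameter space with probability tending to one. If the two marginal laws of the data are at total variation distance $\mathrm{TV}$, then $\mathcal R\ge(1-\mathrm{TV})/2-o(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Divide the columns into three blocks, each of size at least $\lfloor J/3\rfloor$. Put $m_{ij}=a$ on the first and $m_{ij}=(-1)^ia$ on the second. On the third, put $m_{ij}=0$ under the first prior, and $m_{ij}=\gamma u_iv_j$ under the second. Here $0<\gamma\le a$, and the $u_i$ and $v_j$ are independent uniform signs. The norm constraints hold with $F_i=((-1)^ia,\gamma u_i)^T$. With probability tending to one, the ranks are two and three respectively, the spread is at least $\lfloor J/3\rfloor$, and the strength is at least $c\gamma^2NJ$.

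Let $h(x,x')=\exp\{b(x+x')-b(x)-b(x')+b(0)\}-1$. The chi-squared divergence between the marginal laws satisfies
\[
1+\chi^2=E\prod_{i,j}\{1+p\,h(\gamma u_iv_j,\gamma u_i'v_j')\},
\]
where primes denote independent copies and $j$ runs over the third block. The function $h$ is analytic and symmetric, and it vanishes on both axes. So, for signs $\varsigma$ and $\varsigma'$,
\[
h(\gamma\varsigma,\gamma\varsigma')=\alpha_0+\alpha_1(\varsigma+\varsigma')+\alpha_2\varsigma\varsigma',\qquad
|\alpha_0|\le\kappa\gamma^4,\quad|\alpha_1|+|\alpha_2|\le\kappa\gamma^2.
\]
Comparison with Gaussian variables gives $E\exp(\alpha\sum_iu_i\sum_jv_j)\le(1-\alpha^2NJ)^{-1/2}$ when $\alpha^2NJ<1$. By $1+x\le e^x$ and H\"older's inequality,
\[
1+\chi^2\le e^{p|\alpha_0|NJ}(1-\kappa p^2\gamma^4NJ)^{-1/2}.
\]
Thus $\chi^2\le1$, and $\mathrm{TV}\le1/2$, when $\gamma^2=c\min\{1,(pNJ)^{-1/2}\}$. In the logistic model, $h(x,x')=\tanh(x/2)\tanh(x'/2)$. Then $\alpha_0=0$, and we may take $\gamma^2=c\min\{1,p^{-1}(NJ)^{-1/2}\}$.
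\end{proof}

Proposition~\ref{prop:few} uses priors with matching moments, obtained by duality as in \citet{lepski}. The next lemma controls how much mass they can place on a second factor. Let $b$ be logistic, and put $\varpi(z)=\vartheta^{-1}\tanh(\vartheta z/2)$, so that $b'(\vartheta z)=\{1+\vartheta\varpi(z)\}/2$. Let $\mathcal F$ be the real span of the functions $b'(t)^n\varpi(z)^{n'}$ on $[-a,a]^2$ with $0\le n\le k$ and $0\le n'\le l$.

\begin{lemma}\label{lem:match}
For each $l\ge1$ there are $0<\vartheta_l\le1$ and $\kappa_l$, depending only on $l$ and $a$, with the following property. For $k\ge1$ and $0<\vartheta\le\vartheta_l$, there are probability measures $P_1$ and $P_2$ on $[-a,a]^2$ that give the same integral to every function in $\mathcal F$. The measure $P_1$ is supported on the diagonal and gives mass at least $1/4$ to each of $\pm(a,a)$. The measure $P_2$ gives mass at least $e^{-\kappa_lk}$ to each of the four corners.
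\end{lemma}

\begin{proof}
We first show that every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:diag}
\max_{[-a,a]^2}|f|\le e^{\kappa_lk}\max_{|t|\le a}|f(t,t)|.
\end{equation}
Normalize the left-hand side to one. Put $\varrho=1+2\pi l$. Choose $\vartheta_l$ so that, for $\vartheta\le\vartheta_l$, the function $\varpi$ is holomorphic and within $a/4$ of $z/2$ on the disc $|z|\le2\varrho$. We can write $(1+e^t)^kf(t,z)=q\{e^t,\varpi(z)\}$ for a polynomial $q$ of degrees at most $k$ and $l$. It is bounded by $3^k$ on $[e^{-a},e^a]\times[-a/4,a/4]$. A polynomial of degree $n$ that is bounded by one on a fixed interval is bounded on a fixed disc by a constant to the power $n$. Hence $h(t)=q\{e^t,\varpi(t)\}$ satisfies $|h|\le e^{\kappa_lk}$ for $|t|\le2\varrho$.

For $t\in[-a,a]$ and $n=0,\dots,l$, periodicity gives $h(t+2\pi\im n)=q\{e^t,\varpi(t+2\pi\im n)\}$. These $l+1$ values of $\varpi$ are bounded and at least one apart. Lagrange interpolation in the second argument of $q$ yields $1\le\kappa_l\max_{|t|\le\varrho}|h|$. The two-constants theorem \citep[Section 4.3]{ransford}, applied to the disc of radius $2\varrho$ slit along $[-a,a]$, gives
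\[
\max_{|t|\le\varrho}|h|\le\Big(\max_{[-a,a]}|h|\Big)^{\alpha}\Big(\max_{|t|\le2\varrho}|h|\Big)^{1-\alpha}
\]
for some $\alpha\in(0,1)$ depending only on $a$ and $\varrho$. So $\max_{[-a,a]}|h|\ge e^{-\kappa_lk}$ after enlarging $\kappa_l$, and \eqref{eq:diag} follows.

Let $P_0$ be uniform on the four corners. By \eqref{eq:diag} and the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_+-\nu_-$ on the diagonal that agrees with $P_0$ on $\mathcal F$ and has total variation norm at most $e^{\kappa_lk}$. Since $1\in\mathcal F$, the measures $\nu_+$ and $P_0+\nu_-$ have the same mass. Normalize both, and mix each in equal proportions with the uniform law on $\pm(a,a)$. This gives $P_1$ and $P_2$, after enlarging $\kappa_l$ again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Draw $(t_i,z_i)$ independently from $P_1$ or from $P_2$. Put $m_{ij}=t_i$ on a block of $s$ columns, $m_{ij}=\vartheta z_i$ on a second block of $s$ columns, and $m_{ij}=a$ on the remaining $J-2s\ge s$ columns. The rows are constant on these blocks, so the spread is at least $s$. The norm constraints hold with the single factor $t_i$ under $P_1$, and with the two factors $(t_i,z_i)$ under $P_2$.

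Suppose that $Ne^{-\kappa_lk}\to\infty$. With probability tending to one, each atom named in Lemma~\ref{lem:match} occurs at least half its expected number of times. These rows alone show that the ranks are two and three respectively, and that the strength is at least
\begin{equation}\label{eq:strength}
c\,\vartheta^2Ns\,e^{-\kappa_lk}.
\end{equation}

Condition on the missingness pattern of a row, with $n_1$ and $n_2$ observations in the first two blocks. The probability of the responses in the first block is a polynomial of degree $n_1$ in $b'(t)$. For the second block it is
\[
2^{-n_2}\sum_{H}\{\vartheta\varpi(z)\}^{|H|}\prod_{j\in H}(2y_j-1),
\]
where $H$ runs over the subsets of its observed entries. If $n_1\le k$, the terms of the joint probability with $|H|\le l$ belong to $\mathcal F$, and so they cancel between the priors. Each other term contributes at most $\vartheta^{|H|}$ to the total variation distance, because $|\varpi|\le1$. Put $D=ps$. Since $E\binom{n_1}{n}=E\binom{n_2}{n}\le D^n/n!$, summing over the rows gives
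\begin{equation}\label{eq:tv}
\mathrm{TV}\le N\Big\{\frac{D^{k+1}}{(k+1)!}+\sum_{n>l}\frac{(D\vartheta)^n}{n!}\Big\}.
\end{equation}

Increasing $s$ only shrinks the parameter space. For (i), we may therefore assume $s\ge\min(\lfloor1/p\rfloor,\lfloor J/3\rfloor)$ while keeping $D=o(\log N)$. Put $L=(\log N)/(1+D)\to\infty$, and take
\[
k=\lceil(\log N)/(\log L)^{1/2}\rceil,\qquad l=\lceil8/\gamma\rceil,\qquad\vartheta=N^{-\gamma/4}.
\]
Then $k=o(\log N)$, and both terms inside the braces in \eqref{eq:tv} are $O(N^{-2})$. The strength \eqref{eq:strength} is $sN^{1-\gamma/2-o(1)}$, which proves (i).

For (ii), take $s=\lfloor J/3\rfloor$, $k=l=\lceil2/\gamma\rceil$ and $\vartheta=\vartheta_l$. Now $D\le N^{-\gamma}$, so the bound \eqref{eq:tv} tends to zero, and \eqref{eq:strength} is at least $c_\gamma NJ$.
\end{proof}

\end{document}
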